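# A Sharp Threshold for Polynomial-Size Monotone Byzantine-Resilient Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unstable scalar plant whose state is measured by some nodes of a directed network and must be estimated by all regular nodes, despite $f$-local Byzantine adversaries. Mitra and Sundaram solved this problem with a local filter when the network is strongly $(2f+1)$-robust, or strongly $(3f+1)$-robust if the design phase is also attacked. We study how far these conditions can be relaxed. Our main result concerns *monotone observers*: time-invariant observers with state-independent error dynamics, built from order-preserving operations such as trimmed means. Wherever some algorithm tolerates $2f$ adversaries, the local filter tolerates $f$, with size linear in the number $N$ of nodes. For every $f\ge1$, we construct strongly $2f$-robust networks on which $2f-1$ adversaries can be tolerated, yet every monotone observer that tolerates $f$ has size at least $2^{N^{1/9}}$. This bound assumes no complexity conjecture and no rate of convergence. Unless $\mathrm P=\mathrm{NP}$, the same threshold holds for arbitrary deterministic algorithms that run and settle in polynomial time. Finally, we show that $3f+1$ is optimal for the design phase when nodes initially know only their own neighborhoods.

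## 1. Introduction

A standard defense against compromised nodes in a sensor network is local filtering: each node discards the extreme estimates it receives and combines the rest. Mitra and Sundaram [1] developed this idea into a distributed observer for linear time-invariant (LTI) systems. A design phase assigns each node an acyclic set of parents, and an estimation phase filters the parents' estimates. The scheme needs strong $(3f+1)$-robustness in general, and strong $(2f+1)$-robustness if the design phase is not attacked [1, Theorems 6 and 7].

The same paper gives a necessary condition for all algorithms, which is weaker than either requirement, and asks whether it is sufficient [1, Remark 3]. One might hope to narrow the gap with better filters that keep several estimates, relay values over many hops, and are designed offline for the given network. We show that such filters can close the gap completely, but that in the worst case even the first step requires superpolynomial size.

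**Related Work:** Locally bounded adversaries were introduced for broadcasting by Koo [2] and studied by Pelc and Peleg [3]. For the Certified Propagation Algorithm (CPA), an exact condition [4,5] and a factor-two estimate of resilience [6] are known. The work closest to ours is that of Pagourtzis, Panagiotakos and Sakavalas [5]. They show that flooding along all paths attains the pair-cut bound of [3] when the topology is known. They also show that, unless $\mathrm P=\mathrm{NP}$, no polynomial protocol attains that bound while being *safe*, that is, never deciding incorrectly even on unsolvable networks. Our lower bounds require no safety and persist when the network can tolerate almost twice as many adversaries as are present. Our main bound is also unconditional.

In the control literature, Yuan and Ishii [7] use multi-hop filters to relax graph conditions for leader-follower consensus. Mao et al. [8] prove that centralized secure state reconstruction is NP-hard, but tractable when all geometric multiplicities equal one. Our plant is scalar, so the difficulty comes entirely from the network. We are not aware of an earlier unconditional superpolynomial lower bound on the size of resilient observers.

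Our proof uses Pudlák's lower bound for monotone real circuits [9], which extends work of Razborov [10] and Alon and Boppana [11]. The formula pairs that we encode are those of monotone interpolation in proof complexity [9,12].

**Contributions:** Call a network *$f$-solvable* if some algorithm tolerates every $f$-local adversary on it. For a fixed unstable scalar plant and fixed $f\ge1$, we obtain the following worst-case bounds.

| Class of networks | Size of a monotone observer tolerating $f$ |
|---|---|
| $2f$-solvable | $O(N)$, by the filter of [1] |
| $(2f-1)$-solvable and strongly $2f$-robust | at least $2^{N^{1/9}}$ for infinitely many $N$ |
| $f$-solvable | $O(N^32^N)$ |

The first and last rows, proved in Section 3, adapt known arguments. The middle row is our main result. It rests on a network that encodes a pair of Boolean formulas (Section 4), and on a lemma showing that an unstable plant leaves a monotone observer no room to converge slowly (Section 5).

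Section 6 extends the threshold to all deterministic algorithms that run and settle in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. Section 7 shows that a design phase with only local initial knowledge cannot lower $3f+1$.

**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. If $(j,i)\in\mathcal E$, we say that $i$ *listens to* $j$, and $\mathcal N_i$ denotes the set of such in-neighbors $j$. The all-ones vector of any dimension is $\mathbf 1$. Inequalities between vectors are componentwise.

## 2. System, Attack, and Observer Model

**System Model:** The plant is
$$x[k+1]=a\,x[k],\qquad a>1,\qquad x[0]\in\mathbb R .$$
Each node $i$ in a set $\mathcal S\subset\mathcal V$ of *sources* measures $y_i[k]=x[k]$. The remaining nodes measure nothing. We regard $\mathcal S$ as part of the network.

**Adversary Model:** We use the model of [1]. A set $\mathcal A\subseteq\mathcal V$ is *$f$-local* if $|\mathcal N_i\cap\mathcal A|\le f$ for every $i\notin\mathcal A$. Note that this constrains only the neighborhoods of nodes outside $\mathcal A$. Adversarial nodes are omniscient and may send arbitrary, differing messages to different neighbors. All other nodes are *regular*.

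Algorithms are deterministic, causal and synchronous, with initial values that do not depend on $x[0]$. Except in Section 7, they may be designed with full knowledge of the network.

**Definition 1 (Solvability).** An algorithm *tolerates $f$* if $\hat x_i[k]-x[k]\to0$ at every regular node $i$, for every $x[0]$ and every behavior of every $f$-local adversarial set. A network is *$f$-solvable* if some algorithm tolerates $f$ on it.

**Definition 2 (Strong robustness [1,13]).** A network is *strongly $r$-robust* if every nonempty set $\mathcal Y\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ in-neighbors outside $\mathcal Y$.

**Observer Model:** A *monotone real circuit* is an acyclic circuit whose gates are arbitrary nondecreasing real functions of at most two arguments.

**Definition 3 (Monotone observer).** Each node $i$ holds a vector $\mathbf z_i[k]$ of real *registers*, the first of which is $\hat x_i[k]$. It sends this vector to its out-neighbors and updates it by
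$$\mathbf z_i[k+1]=a\,\Phi_i\big(\mathbf z_i[k],\,(\mathbf z_j[k])_{j\in\mathcal N_i},\,y_i[k]\big).$$
The last argument is present only at sources, and a missing message is read as zero. Each $\Phi_i$ is computed by a monotone real circuit and satisfies
$$\Phi_i(\mathbf 0)=\mathbf 0,\qquad \Phi_i(\mathbf v+c\mathbf 1)=\Phi_i(\mathbf v)+c\mathbf 1\quad(c\in\mathbb R).\tag{1}$$
The *size* of the observer is the total number of registers and gates in the network.

Condition (1) says that the errors $\mathbf z_i[k]-x[k]\mathbf 1$ have dynamics independent of $x$, with an equilibrium at zero. A receiver may ignore any coordinates, so private memory and neighbor-specific messages are covered.

The class allows arbitrary compositions of medians, trimmed means, convex combinations, clipped corrections $u+\operatorname{sat}(v-u)$, and multi-hop relays. In particular, it contains the estimation phase of [1] with equal weights and any Luenberger gain in $(a-1,a]$.

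## 3. What Can Be Achieved

We begin with the exact solvability condition. It is the pair-cut condition of [1,3], except that the two sets may overlap.

**Definition 4 (Barrier).** An *$f$-barrier* is a triple $(\mathcal Y,\mathcal F_0,\mathcal F_1)$ in which $\mathcal Y$ is a nonempty set of non-sources, $\mathcal F_0$ and $\mathcal F_1$ are $f$-local sets disjoint from $\mathcal Y$, and $\mathcal N_i\subseteq\mathcal Y\cup\mathcal F_0\cup\mathcal F_1$ for all $i\in\mathcal Y$.

In the next result, necessity follows the argument of [1, Theorem 1], and sufficiency is an observer version of the flooding argument in [5].

**Theorem 1.** *A network is $f$-solvable if and only if it has no $f$-barrier. In that case, a monotone observer of size $O(N^32^N)$ tolerates $f$.*

*Proof.* Suppose there is a barrier. Define executions $\sigma_0,\sigma_1$ of any given algorithm simultaneously, by induction on time. In $\sigma_b$, the initial state is $b$ and the adversarial set is $\mathcal F_b$. Each node of $\mathcal F_b\setminus\mathcal F_{1-b}$ sends what it sends in $\sigma_{1-b}$, where it is regular. Nodes of $\mathcal F_0\cap\mathcal F_1$ are silent in both executions. The nodes of $\mathcal Y$ then have identical histories in $\sigma_0$ and $\sigma_1$, while the states differ by $a^k$. Hence the algorithm fails.

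Now suppose there is no barrier. For any $f$-local sets $\mathcal F,\mathcal F'$, every node outside $\mathcal F\cup\mathcal F'$ is reached from a source by a path avoiding $\mathcal F\cup\mathcal F'$. Otherwise, the unreached nodes would form the set $\mathcal Y$ of a barrier.

Give each source one register, updated to $a\,y_i[k]$. For a source $j\notin\mathcal F$ and $0\le t\le N$, let $u_j^{\mathcal F,t}$ denote this register. For each $f$-local $\mathcal F$ and $1\le t\le N$, give a non-source $i$ a register $u_i^{\mathcal F,t}$ whenever some path of at most $t$ edges from a source to $i$ avoids $\mathcal F$. At non-sources, set
$$u_i^{\mathcal F,t}[k+1]=a\max_{j\in\mathcal N_i\setminus\mathcal F}u_j^{\mathcal F,t-1}[k],\qquad \hat x_i[k+1]=a\min_{\mathcal F\not\ni i}u_i^{\mathcal F,N}[k].$$
The maximum ranges over the registers that exist, and there is at least one. The minimum ranges over $f$-local sets, and all its registers exist by the path property.

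Let $\mathcal A$ be the adversarial set. Induction on $t$ gives two facts for $k\ge t+1$. First, every register $u_i^{\mathcal A,t}[k]$ equals $x[k]$. Second, $u_i^{\mathcal F,t}[k]\ge x[k]$ whenever a path of at most $t$ edges from a source to $i$ avoids $\mathcal F\cup\mathcal A$. By the path property, every regular estimate is therefore exact for $k\ge N+2$.

There are $O(N^22^N)$ registers $u_i^{\mathcal F,t}$, each using at most $N$ gates. The minima use at most $N2^N$ further gates. $\square$

**Corollary 1.** *Let $f\ge1$. Every $2f$-solvable network is strongly $(2f+1)$-robust, and has a monotone observer of size $O(f^2N)$ that tolerates $f$.*

*Proof.* If $\mathcal Y$ violates strong $(2f+1)$-robustness, then $\mathcal V\setminus\mathcal Y$ is $2f$-local, so $(\mathcal Y,\mathcal V\setminus\mathcal Y,\emptyset)$ is a $2f$-barrier. This proves the first claim.

The observer is that of [1]. By robustness, the non-sources can be ordered so that each has $2f+1$ in-neighbors, its parents, among the sources and earlier nodes. Sources update to $a\,y_i[k]$. Other nodes update to $a$ times the median of their parents' estimates, which takes $O(f^2)$ minimum and maximum gates. A regular node has at least $f+1$ regular parents, so by induction all regular estimates are exact from time $N$ onward. $\square$

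Thus the filter of [1], designed without attack, achieves at least half the optimal resilience, rounded down. The question is whether the hypothesis of Corollary 1 can be weakened at polynomial cost.

## 4. Networks That Encode Pairs of Formulas

**Definition 5 (Formula pair).** A *formula pair* consists of two CNF formulas $\varphi_0(p,q_0)$ and $\varphi_1(p,q_1)$, with one to three literals per clause. The *private* variables $q_0$ and $q_1$ are disjoint. The *shared* variables $p=(p_e)$ occur only negated in $\varphi_0$ and only unnegated in $\varphi_1$. Let
$$P_b=\{p:\varphi_b(p,\cdot)\text{ is satisfiable}\}.$$
The pair is *disjoint* if $P_0\cap P_1=\emptyset$.

In the network below, corrupting a certain group of nodes corresponds to making a literal false. The locality constraint prevents the adversary from falsifying a whole clause.

### 4.1 The construction

Fix $f\ge1$ and a formula pair. The network $\mathcal G_f(\varphi_0,\varphi_1)$ has three parts.

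**Groups.** A *group* is a set of $4f$ nodes. We create:

- two groups of sources, $T_0$ and $T_1$;
- a group of sources $S_e$ for each shared variable $p_e$;
- a group of sources $S_v$ and a group of non-source *relays* $R_v$ for each private variable $v$. The $t$-th node of $R_v$ listens to the $t$-th node of $S_v$.

The group of the literal $v$ is $S_v$, and the group of $\neg v$ is $R_v$. The group of either literal of $p_e$ is $S_e$.

**Chains.** For $b\in\{0,1\}$, a *$b$-pattern* is one of the following:

- the list of the groups of the literals in a clause of $\varphi_b$;
- a one-element list $(S_v)$ or $(R_v)$, where $v$ is private to $\varphi_{1-b}$.

For every $b$-pattern $(\Gamma_1,\dots,\Gamma_\ell)$ and every choice of $f$-element subsets $Z_0\subseteq T_{1-b}$ and $B_t\subseteq\Gamma_t$, create a *$b$-chain*. It consists of new layers $Z_1,\dots,Z_\ell$ of $f$ non-sources each. Every node of $Z_t$ listens to the $2f$ nodes of $Z_{t-1}\cup B_t$. We call the new nodes *$b$-checkers*.

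**Core.** The following sets are called *taps*:

1. each singleton contained in a group $S_e$ or $R_v$;
2. each union of an $f$-element subset of $T_0$ and an $f$-element subset of $T_1$;
3. the set $Z_0\cup Z_\ell$ of each chain.

For each tap, create $4f$ new non-sources, its *readers*, which listen to the whole tap. The set $\mathcal K$ of all readers is the *core*. Finally, every non-source listens to every core node other than itself. Sources listen to no one.

For fixed $f$, the number $N$ is linear in the number of variables and clauses, and the network can be built in polynomial time.

### 4.2 Analysis of the construction

**Lemma 1.** *The network $\mathcal G_f(\varphi_0,\varphi_1)$ is strongly $2f$-robust. If the pair is disjoint, the network is $(2f-1)$-solvable.*

*Proof.* Consider a nonempty set of non-sources. If it contains a reader of a tap of type 2, that reader has $2f$ in-neighbors outside the set. Otherwise, every node in the set listens to at least $4f$ such readers, all outside the set. This proves robustness.

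For the second claim, suppose $(\mathcal Y,\mathcal F_0,\mathcal F_1)$ is a $(2f-1)$-barrier. By Theorem 1, it suffices to find $p\in P_0\cap P_1$. Say that $\mathcal F_b$ *holds* a group if it contains at least $f$ nodes of that group.

*Step 1: the taps.* A node of $\mathcal Y$ listens to all other core nodes, so each $\mathcal F_b$ contains at most $2f-1$ core nodes. For the same reason, every core node outside $\mathcal F_0\cup\mathcal F_1$ belongs to $\mathcal Y$. Each tap has $4f$ readers, and hence has a reader in $\mathcal Y$. It follows that

(a) every tap is contained in $\mathcal Y\cup\mathcal F_0\cup\mathcal F_1$;

(b) no tap of size $2f$ is contained in a single $\mathcal F_b$.

Since $\mathcal Y$ has no sources, (a) gives $T_0\cup T_1\subseteq\mathcal F_0\cup\mathcal F_1$. Thus each of $T_0,T_1$ is held by one of the two sets. By (b), neither set holds both. After renaming, $\mathcal F_b$ holds $T_{1-b}$ and does not hold $T_b$.

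*Step 2: the chains.* We claim that $\mathcal F_b$ does not hold all the groups of any $b$-pattern. Otherwise, some $b$-chain has $Z_0,B_1,\dots,B_\ell\subseteq\mathcal F_b$. A node with $2f$ in-neighbors in a $(2f-1)$-local set belongs to that set. Hence $Z_1,\dots,Z_\ell\subseteq\mathcal F_b$ by induction, and the tap $Z_0\cup Z_\ell$ contradicts (b).

*Step 3: the assignment.* By (a), each $S_e$ is contained in $\mathcal F_0\cup\mathcal F_1$. Choose $b$ such that $\mathcal F_b$ holds $S_e$, and set $p_e=1-b$.

Let $v$ be private to $\varphi_b$. By (a), each node of $R_v$ lies in $\mathcal F_0\cup\mathcal F_1$ or in $\mathcal Y$. In the latter case, its partner in $S_v$ lies in $\mathcal F_0\cup\mathcal F_1$. Each of the $4f$ pairs thus contributes a node to one of
$$S_v\cap\mathcal F_0,\quad S_v\cap\mathcal F_1,\quad R_v\cap\mathcal F_0,\quad R_v\cap\mathcal F_1,$$
so one of these sets has at least $f$ nodes. By Step 2, $\mathcal F_{1-b}$ holds neither $S_v$ nor $R_v$. Therefore $\mathcal F_b$ holds one of them. Set $v$ false if $\mathcal F_b$ holds $S_v$, and true otherwise.

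Under this assignment, $\mathcal F_b$ holds the group of every false literal of $\varphi_b$. By Step 2, each clause of $\varphi_b$ has a true literal. Hence $p\in P_0\cap P_1$. $\square$

Next we describe the attacks. Given $p$, assign a bit $\beta_{ji}(p)$ to every edge $(j,i)$ that leaves a source:
$$\beta_{ji}(p)=\begin{cases}
b & j\in T_b,\\
b & j\notin T_0\cup T_1\text{ and } i\text{ is a }b\text{-checker},\\
p_e & j\in S_e\text{ and } i\in\mathcal K,\\
1-b & j\in S_v,\ i\in R_v,\ v\text{ private to }\varphi_b .
\end{cases}\tag{2}$$
One should think of the edge as reporting that the state is $\beta_{ji}(p)$. The next lemma says that if $p\in P_b$, a single admissible adversary can account for all reports other than $b$.

**Lemma 2.** *If $p\in P_b$, there is an $f$-local set $\mathcal A$, disjoint from $\mathcal K$, that contains an endpoint of every edge with $\beta_{ji}(p)=1-b$.*

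*Proof.* Fix $q_b$ satisfying $\varphi_b(p,q_b)$. Let $\mathcal A$ consist of:

- $T_{1-b}$ and all $(1-b)$-checkers;
- every $S_e$ with $p_e=1-b$;
- for each $v$ private to $\varphi_b$, the group $S_v$ if $v$ is false, and the group $R_v$ if $v$ is true;
- each layer $Z_t$ of a $b$-chain whose groups $\Gamma_1,\dots,\Gamma_t$ have all been included above.

Comparing with (2) gives the claim about endpoints. Every group and layer is either contained in $\mathcal A$ or disjoint from it. Moreover, every $b$-pattern has a group disjoint from $\mathcal A$: each clause of $\varphi_b$ has a true literal, and no group of a variable private to $\varphi_{1-b}$ was included.

To check locality, we may ignore edges from the core. A source has no in-neighbors. A relay, or a reader of a singleton tap, has only one remaining in-neighbor. Every other node outside $\mathcal A$ listens to two sets of $f$ nodes, one of which is disjoint from $\mathcal A$:

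| Node outside $\mathcal A$ | Set disjoint from $\mathcal A$ |
|---|---|
| $b$-checker in $Z_t$ | $Z_{t-1}$ or $B_t$ |
| reader of a tap of type 2 | the subset of $T_b$ |
| reader of the tap of a $b$-chain | $Z_\ell$ |
| reader of the tap of a $(1-b)$-chain | $Z_0\subseteq T_b$ |

Hence $\mathcal A$ is $f$-local. $\square$

**Remark 1.** The overlap allowed in Definition 4 matters. The pair cuts of [1] are barriers with $\mathcal F_0\cap\mathcal F_1=\emptyset$. Take the network for two empty formulas, and add a non-source $w$ that listens to everyone and has no out-neighbors. Then $(\mathcal K,T_1\cup\{w\},T_0\cup\{w\})$ is an $f$-barrier. In any $(2f-1)$-barrier, Step 1 above shows that $\mathcal F_b$ contains at least $3f+1$ nodes of $T_{1-b}$, so both sets contain $w$. This network is therefore not $f$-solvable, although it has no $(2f-1)$-local pair cut. As stated, the condition of [1, Theorem 1] is not sufficient. For scalar plants, allowing overlap makes it so.

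## 5. Fundamental Limitations of Monotone Observers

Running an observer for $H$ steps gives a circuit about $H$ times its size. Definition 1 puts no bound on the convergence time, so a circuit lower bound does not yet imply a bound on size. The following lemma supplies the missing step: an error that survives $O(D^2)$ rounds of filtering can be sustained forever by the unstable plant. Its conclusion is an eigenvector inequality of the kind used in nonlinear Perron–Frobenius theory [14].

**Lemma 3.** *Let $\Theta:\mathbb R^D\to\mathbb R^D$ be nondecreasing, with*
$$\Theta(\mathbf 0)\ge\mathbf 0,\qquad\Theta(\mathbf 1)\le\mathbf 1,\qquad\Theta(\mathbf v-t\mathbf 1)\ge\Theta(\mathbf v)-t\mathbf 1\quad(t\ge0).\tag{3}$$
*Let $H=\lceil 3aD^2/(a-1)\rceil$. If $\Theta^H(\mathbf 1)_o\ge1/3$ for a coordinate $o$, then there is $\mathbf w\in[0,1]^D$ with $w_o>0$ and $a\Theta(\mathbf w)\ge\mathbf w$.*

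*Proof.* The iterates $\Theta^k(\mathbf 1)$ are nonincreasing and lie in $[0,1]^D$, so their coordinate sum falls by at most $D$ in total. Hence for some $k<H$, the vector $\mathbf u=\Theta^k(\mathbf 1)$ satisfies
$$\Theta(\mathbf u)\ge\mathbf u-\varepsilon\mathbf 1,\qquad\varepsilon=D/H .$$
Also $u_o\ge1/3$.

Put $\gamma=1/(3D)$. None of the $D$ disjoint intervals $(j\gamma,(j+1)\gamma)$, $0\le j<D$, contains $u_o$. There are only $D-1$ other coordinates, so one of these intervals, say $(t,t+\gamma)$, contains no coordinate of $\mathbf u$. Define $w_c=\max\{u_c-t,0\}$. Then $w_o>0$, and every positive coordinate of $\mathbf w$ is at least $\gamma$.

By monotonicity and (3), we have $\Theta(\mathbf w)\ge\mathbf 0$ and
$$\Theta(\mathbf w)\ge\Theta(\mathbf u-t\mathbf 1)\ge\mathbf u-(t+\varepsilon)\mathbf 1 .$$
The first inequality handles the coordinates with $w_c=0$. If $w_c>0$, the second gives
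$$\Theta(\mathbf w)_c\ge w_c-\varepsilon\ge(1-\varepsilon/\gamma)\,w_c\ge w_c/a,$$
since $\varepsilon/\gamma=3D^2/H\le1-1/a$. $\square$

**Proposition 1.** *Suppose a monotone observer of size $s$ tolerates $f$ on $\mathcal G_f(\varphi_0,\varphi_1)$. Then some monotone real circuit with $O\big(as^3/(a-1)\big)$ gates outputs $0$ on $P_0$ and $1$ on $P_1$.*

*Proof.* Let $D\le s$ be the number of registers at non-sources, and let $o$ index the estimate of a fixed core node. Define $\Theta_p:\mathbb R^D\to\mathbb R^D$ by evaluating each map $\Phi_i$, $i\notin\mathcal S$, with the message from each source $j\in\mathcal N_i$ replaced by $\beta_{ji}(p)\mathbf 1$.

This map is nondecreasing. The first two conditions in (3) follow from (1), because $0\le\beta_{ji}(p)\le1$. For the third, lowering the source inputs by $t$ as well would give exactly $\Theta_p(\mathbf v)-t\mathbf 1$, and cannot increase the output. Let $H$ be as in Lemma 3.

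*Case $p\in P_0$.* Take $\mathcal A$ from Lemma 2. Let all nodes follow the observer, with one exception: on each edge $(j,i)$ with $\beta_{ji}(p)=1$, the vector fed to $\Phi_i$ is $(x[k]+1)\mathbf 1$. If $j\in\mathcal A$, it sends this vector. Otherwise $i\in\mathcal A$, and $i$ makes the substitution itself. This is an admissible attack.

Choose $x[0]$ so small that every register has initial error at least $1$. Sources have no in-neighbors, so their errors remain nonnegative by monotonicity and (1). The error on each edge from a source is thus at least $\beta_{ji}(p)$ in every coordinate. The vector $\mathbf e[k]\in\mathbb R^D$ of non-source errors therefore satisfies
$$\mathbf e[0]\ge\mathbf 1,\qquad\mathbf e[k+1]\ge a\,\Theta_p(\mathbf e[k]).\tag{4}$$
If $\Theta_p^H(\mathbf 1)_o\ge1/3$, take $\mathbf w$ from Lemma 3. Induction on (4) gives $\mathbf e[k]\ge\mathbf w$ for all $k$. A regular node then has error at least $w_o>0$ forever, which is a contradiction. Hence $\Theta_p^H(\mathbf 1)_o<1/3$.

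*Case $p\in P_1$.* Use Lemma 2 to feed $(x[k]-1)\mathbf 1$ on the edges with $\beta_{ji}(p)=0$, and choose $x[0]$ so large that every initial error is at most $-1$. The error on each edge from a source is now at most $\beta_{ji}(p)-1$. By (1),
$$\mathbf e[k+1]\le a\big(\Theta_p(\mathbf e[k]+\mathbf 1)-\mathbf 1\big).$$
Thus $-\mathbf e[k]$ satisfies (4) with $\Theta_p$ replaced by $\widetilde\Theta(\mathbf v)=\mathbf 1-\Theta_p(\mathbf 1-\mathbf v)$. This map is also nondecreasing and satisfies (3). The preceding argument gives
$$1-\Theta_p^H(\mathbf 0)_o=\widetilde\Theta^H(\mathbf 1)_o<1/3 .$$
Hence $\Theta_p^H(\mathbf 1)_o\ge\Theta_p^H(\mathbf 0)_o>2/3$.

By (2), each $\beta_{ji}(p)$ is a constant or a coordinate of $p$. So $H$ copies of the observer's gates compute $\Theta_p^H(\mathbf 1)_o$ monotonically from $p$. Adding the two constants and a threshold gate at $1/2$ gives the required circuit, with at most $Hs+3$ gates. $\square$

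We use the following published result.

**Fact 1 (Pudlák [9]).** *There is $c>0$ such that the following holds for all large $n$, with $m=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. Suppose a monotone real circuit takes as input the edge indicators of a graph on $n$ vertices, outputs $1$ on graphs containing an $m$-clique, and outputs $0$ on $(m-1)$-colorable graphs. Then it has at least $2^{c(n/\log n)^{1/3}}$ gates.*

We can now prove the main result.

**Theorem 2.** *Fix $a>1$ and $f\ge1$. For infinitely many $N$, there is a strongly $2f$-robust, $(2f-1)$-solvable network on $N$ nodes on which every monotone observer that tolerates $f$ has size at least $2^{N^{1/9}}$.*

*Proof.* Let $n,m$ be as in Fact 1, and let $p=(p_{uv})$ describe a graph on $\{1,\dots,n\}$. Let $\varphi_0$ have the clauses
$$\bigvee_{l=1}^{m-1}\chi_{u,l},\qquad\neg\chi_{u,l}\vee\neg\chi_{v,l}\vee\neg p_{uv}\qquad(u\ne v,\ l<m).$$
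Let $\varphi_1$ have the clauses
$$\bigvee_{u=1}^nq_{l,u},\qquad\neg q_{l,u}\vee\neg q_{l',u},\qquad\neg q_{l,u}\vee g_u,\qquad\neg g_u\vee\neg g_v\vee p_{uv},$$
where $u\ne v$, and $l\ne l'$ range over $\{1,\dots,m\}$. Split the long clauses into clauses of at most three literals in the standard way, using new private variables.

Then $P_0$ consists of the $(m-1)$-colorable graphs, and $P_1$ of the graphs containing an $m$-clique. The pair is disjoint, so Lemma 1 gives the stated robustness and solvability. The formulas have length $O(mn^2+m^2n)$, so $N=O(n^{8/3})$, and $N\to\infty$ with $n$.

By Proposition 1 and Fact 1, a monotone observer of size $s$ that tolerates $f$ satisfies
$$\log_2s\ge\tfrac c3\,(n/\log n)^{1/3}-O(1).$$
Since $N^{1/9}=O(n^{8/27})$ and $8/27<1/3$, the right side exceeds $N^{1/9}$ for all large $n$. $\square$

**Remark 2.** Both parameters in Theorem 2 are best possible. With $2f$-solvability, or with strong $(2f+1)$-robustness, the observer in Corollary 1 has size $O(f^2N)$. On the networks of Theorem 2, that same filter tolerates $f-1$, and the observer of Theorem 1 tolerates $2f-1$. Every level from $f$ to $2f-1$ is therefore attainable by a monotone observer, but only at superpolynomial size.

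## 6. Limitations of General Efficient Algorithms

We now drop monotonicity, time-invariance and condition (1), and take $a=2$. The convergence time must now be bounded, since a general algorithm could spread an exhaustive search over exponentially many steps.

**Definition 6 (Efficient algorithm).** Consider a program that is given the network and the identity of the node running it. It *efficiently tolerates $f$* on a class of networks if there are polynomials $\tau,\pi$ with the following property. On every network in the class, for $x[0]\in\{0,1\}$ and every $f$-local attack, each regular node uses at most $\pi(N)$ bit operations per step through time $\tau(N)$, and has error less than $1/2$ at that time. A program *with offline design* also receives an arbitrary network-dependent string of polynomial length.

The filter in Corollary 1, with overlong messages treated as missing, efficiently tolerates $f$ on all $2f$-solvable networks.

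**Theorem 3.** *Fix $a=2$ and $f\ge1$, and consider the class of strongly $2f$-robust, $(2f-1)$-solvable networks.*

*(i) If some program efficiently tolerates $f$ on this class, then $\mathrm P=\mathrm{NP}$.*

*(ii) If some program with offline design does so, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$. In particular, integer factoring has polynomial-size circuits.*

*Proof.* Given a formula pair and $p$, perform the following simulation on $\mathcal G_f(\varphi_0,\varphi_1)$, in the style of [15]. Run one copy of each non-source. Run two copies $j^0,j^1$ of each source $j$, with measurements $0$ and $2^k$ respectively. On an edge $(j,i)$ from a source, deliver the message of the copy indexed by $\beta_{ji}(p)$.

If any copy exceeds the operation bound, stop and answer $0$. Otherwise, answer $0$ if the estimate of a fixed core node at time $\tau(N)$ is below $1/2$, and answer $1$ if it is not. The simulation takes polynomial time.

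Suppose the pair is disjoint and $p\in P_b$. By Lemma 1, the network is in the class. The simulation reproduces an execution with $x[0]=b$ and the adversarial set of Lemma 2. Indeed, on each edge labeled $1-b$, an adversarial endpoint can generate the messages of $j^{1-b}$, because $j$ has no in-neighbors.

We may assume that the program halts each step after $\pi(N)$ operations, since this changes nothing at regular nodes in admissible executions. The simulation then never stops early. The chosen core node is regular, so the answer is $b$.

(i) Apply this to pairs without shared variables. Given two formulas of which exactly one is satisfiable, the simulation identifies the satisfiable one. We finish with the self-reduction of Even, Selman and Yacobi [16]. Given a 3-CNF formula $\psi$ and a variable $v$, apply the simulation to $\psi\wedge\neg v$ and $\psi\wedge v$, written on disjoint variables, and keep the formula selected. If exactly one is satisfiable, it is kept. If both are, either choice preserves satisfiability. Repeating this for every variable finds a satisfying assignment whenever one exists.

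(ii) Let $L\in\mathrm{NP}\cap\mathrm{coNP}$, and write $\bar\xi$ for the bitwise complement of $\xi\in\{0,1\}^n$. The Cook–Levin construction gives a formula pair of polynomial length with
$$P_1=\{p:p\ge(\xi,\bar\xi)\text{ for some }\xi\in L\},\qquad P_0=\{p:p\le(\xi,\bar\xi)\text{ for some }\xi\notin L\}.$$
The shared variables occur only in the two-literal clauses expressing these inequalities, so they have the required signs. The pair is disjoint, because $(\xi,\bar\xi)\le(\xi',\bar\xi')$ forces $\xi=\xi'$. The network depends only on $n$. Given its design string as advice, the simulation with $p=(\xi,\bar\xi)$ decides whether $\xi\in L$. $\square$

## 7. Limitations of the Design Phase

It remains to examine the constant $3f+1$ in [1, Theorem 6]. It arises when the nodes construct their parent sets under attack. The resulting graph is called a mode estimation directed acyclic graph (MEDAG) in [1].

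**Definition 7 (Design protocol).** Each node initially knows $N$, $f$, its own identity, the identities of its in- and out-neighbors, and whether it is a source. The protocol is deterministic, with unlimited messages and computation. It *succeeds* if every regular non-source eventually commits to at least $2f+1$ in-neighbors as parents, and no directed cycle of parent links consists entirely of regular nodes.

Algorithm 1 of [1] succeeds on all strongly $(3f+1)$-robust networks.

**Theorem 4.** *For $f\ge1$, no design protocol succeeds on all strongly $3f$-robust networks, even if there are only $f$ adversaries in total.*

*Proof.* Take source sets $Q,Q'$ of sizes $2f$ and $f$, and non-source sets $U,L_1,\dots,L_{f+1}$ of size $f$ each. In the network $\mathcal H_0$, every non-source listens to $Q$, and $U$ is completely joined to each $L_t$ in both directions. There are no other edges. For $1\le t\le f+1$, obtain $\mathcal H_t$ by adding all edges from $Q'$ to $L_t$.

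In $\mathcal H_t$, order the non-sources with $L_t$ first, then $U$, then the rest. Each has at least $3f$ in-neighbors among the sources and earlier nodes. Hence $\mathcal H_t$ is strongly $3f$-robust.

Suppose a protocol succeeds on every $\mathcal H_t$ with $t\ge1$, and consider its attack-free run on $\mathcal H_0$. In $\mathcal H_t$, let $L_t$ be adversarial and behave as in that run. Every regular non-source then has the same history as in $\mathcal H_0$. Each non-source is regular in some $\mathcal H_t$, so in the run on $\mathcal H_0$ each commits to at least $2f+1$ parents. At least one of these is a non-source.

Following non-source parents yields a simple cycle. It alternates between $U$ and $\bigcup_tL_t$, so it meets at most $|U|=f$ of the sets $L_t$. Choose an $L_t$ that it misses. In the execution on $\mathcal H_t$, this cycle consists entirely of regular nodes, which is a contradiction. $\square$

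**Remark 3.** Theorem 4 concerns observers that commit to a MEDAG. It does not make $3f+1$ necessary for estimation itself, since protocols such as CPA do not commit to $2f+1$ parents.

## 8. Conclusions

For unstable scalar plants on directed networks, the filter of Mitra and Sundaram, designed without attack, tolerates $f$ adversaries wherever any algorithm tolerates $2f$. We showed that polynomial-size monotone observers cannot replace $2f$ by $2f-1$ in this guarantee. Unless $\mathrm P=\mathrm{NP}$, neither can any deterministic algorithm that runs and settles in polynomial time. The constant $3f+1$ is likewise optimal for constructing a MEDAG from local knowledge. Since the examples are scalar, they also limit corresponding guarantees for general LTI plants.

Two questions remain open. One is the true worst-case size of a monotone observer, which lies between $2^{N^{1/9}}$ and $O(N^32^N)$. The other is whether Theorem 2 holds for undirected networks.

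## References

[1] A. Mitra and S. Sundaram. Byzantine-resilient distributed observers for LTI systems. *Automatica*, 108:108487, 2019. arXiv:1802.09651.

[2] C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. In *Proc. ACM PODC*, pages 275–282, 2004.

[3] A. Pelc and D. Peleg. Broadcasting with locally bounded Byzantine faults. *Information Processing Letters*, 93(3):109–115, 2005.

[4] L. Tseng, N. H. Vaidya, and V. Bhandari. Broadcast using certified propagation algorithm in presence of Byzantine faults. *Information Processing Letters*, 115(4), 2015. arXiv:1209.4620.

[5] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas. Reliable broadcast with respect to topology knowledge. *Distributed Computing*, 30(2):87–102, 2017.

[6] A. Ichimura and M. Shigeno. A new parameter for a broadcast algorithm with locally bounded Byzantine faults. *Information Processing Letters*, 110(12–13):514–517, 2010.

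[7] L. Yuan and H. Ishii. Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays. arXiv:2411.09954, 2024.

[8] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. *Automatica*, 136, 2022. arXiv:2101.01827.

[9] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998, 1997.

[10] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4):798–801, 1985.

[11] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7(1):1–22, 1987.

[12] J. Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic*, 62(2):457–486, 1997.

[13] H. Zhang and S. Sundaram. Robustness of information diffusion algorithms to locally bounded adversaries. In *Proc. American Control Conference*, pages 5855–5861, 2012.

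[14] S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, 356(12):4931–4950, 2004.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1):26–39, 1986.

[16] S. Even, A. L. Selman, and Y. Yacobi. The complexity of promise problems with applications to public-key cryptography. *Information and Control*, 61(2):159–173, 1984.
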